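# A sharp threshold for computing Fisher's market equilibrium under separable piecewise-linear, concave utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing an equilibrium of Fisher's market under separable piecewise-linear, concave utilities is PPAD-hard. We determine how strongly supply must respond to price to remove this hardness. Suppose that every supply curve $s$ has elasticity at least one, meaning that $s(p)/p$ is nondecreasing, and is Lipschitz and efficiently computable. Then we find prices and exactly optimal bundles that clear the market within $\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$. For every other continuous nondecreasing curve, the problem is PPAD-hard for a constant $\epsilon$. Thus production costs $q^a$ are tractable for $1<a\le2$ and hard for $a>2$.

We obtain two results for fixed supply. An exact equilibrium is computable in polynomial time if the finite segments of each good total at most half of its supply, and one half is sharp. Without this restriction, we find in polynomial time prices and exactly optimal bundles such that, for every $t\ge1$, at most a $50/t$ fraction of the money is spent on goods whose demand and supply differ by a factor greater than $t$. Buyers are assumed to be non-satiated throughout. The algorithms use the recent polynomial algorithm for $\ell_1$-nonexpansive maps.

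## 1. Introduction

Under linear utilities, an equilibrium of Fisher's market can be computed in polynomial time [2], and even in strongly polynomial time [3]. Linear utilities cannot express diminishing returns, so much work has gone into separable piecewise-linear, concave (SPLC) utilities.

Nguyen Cam Ly and Imai [1] approached them by capping the *money* that a buyer can usefully spend on each good. This is the one-step case of Vazirani's spending constraint utilities [4], for which Végh [5] gave a strongly polynomial algorithm. In an SPLC utility the cap is on the *quantity*. A cap of $c$ units is a budget of $cp$ in the sense of [1], and this budget moves with the price $p$.

The difference makes the problem PPAD-complete [6, 7]. It remains hard when the market need only clear within a small constant [8, 9], and in economies with SPLC production [10]. Polynomial algorithms are known for a fixed number of goods or buyers [11]. They are also known under conditions on demand such as gross substitutability [12, 13], which SPLC utilities violate. The approximation in [14] applies to all SPLC utilities, but gives up the optimality of the bundles.

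Here we leave the SPLC utilities arbitrary and ask what is needed from the sellers. We prove three results.

1. If all supply curves have elasticity at least one, then an $\epsilon$-equilibrium can be found in time polynomial in the input length and $\log(1/\epsilon)$, under the computational assumptions of Section 1.2 (Theorem 5). Every other continuous nondecreasing curve gives a PPAD-hard problem (Theorem 11).
2. Under fixed supply, an exact equilibrium can be found in polynomial time if the finite segments of each good total at most half of its supply. For any larger constant fraction the problem is PPAD-hard (Corollary 12).
3. In an arbitrary SPLC market with fixed supply, we can find exactly optimal bundles such that most of the money goes to goods that clear within a constant factor (Theorem 8). The constant does not depend on the size of the market. This guarantee is weighted by money, and some goods may be oversold.

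To our knowledge, these are the first polynomial algorithms with such guarantees that allow arbitrary SPLC utilities, any number of buyers and goods, and exactly optimal bundles.

The main observation is Lemma 1. Sell each good in a uniform-price auction, and let one bid rise. At elasticity one or more, the payment for this bid rises by at least the total absolute change in all other payments. This gives a map that is nonexpansive in the $\ell_1$ norm, although the goods are not gross substitutes.

Several ingredients come from earlier work. The fixed point algorithm is that of [15, 16]. Diagonal dominance is a classical tool in equilibrium theory [17], and Haslebacher [18] earlier reduced a flow problem to an $\ell_1$-contraction. Scaling all bids of a buyer by one number is the viewpoint of pacing equilibria [19]. Section 3 uses multiplicative weights [20]. Section 4 uses inverting buyers of the kind found in [8].

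### 1.1 Description of the model under fixed supply

There is a set $B$ of buyers and a set $G$ of divisible goods. Buyer $i$ has money $e_i>0$. The utilities are given by *segments*. Segment $k$ belongs to one buyer $i$ and one good $j$, and has a rate $U_k>0$ and a length $c_k\in(0,\infty]$. All finite data are rational.

A bundle for buyer $i$ assigns a quantity $0\le x_k\le c_k$ to each of her segments, and gives her utility $\sum_kU_kx_k$. A pair $(i,j)$ may have any number of segments, so this describes all nondecreasing SPLC utilities. Let $x_{ij}$ be the total quantity on the segments of $(i,j)$, and let $D_j=\sum_ix_{ij}$ be the *demand* for $j$.

We assume that every good has a segment. We also assume that every buyer is *non-satiated*, meaning that she has an infinite segment.

By linear programming duality, a bundle is optimal for $i$ at prices $p$ if and only if it costs $e_i$ and there is a *threshold* $\beta_i>0$ such that each of her segments satisfies

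$$U_k\beta_i>p_j\ \Rightarrow\ x_k=c_k,\qquad U_k\beta_i<p_j\ \Rightarrow\ x_k=0.\tag{1}$$

An *equilibrium* consists of nonnegative prices and optimal bundles such that no good is oversold and every good of positive price is sold out. Under our assumptions an equilibrium exists [7].

### 1.2 Description of the model under price-dependent supply

Now let good $j$ have a continuous nondecreasing *supply curve* $s_j:[0,\infty)\to[0,\infty)$. Write $z^+=\max(z,0)$. There are three basic examples.

- A seller with cost $\alpha q+\gamma q^2$, where $\alpha\ge0$ and $\gamma>0$, supplies $(p-\alpha)^+/(2\gamma)$.
- A seller with cost $\sigma(q/\sigma)^a/a$, where $a>1$, supplies $\sigma p^{1/(a-1)}$.
- Fixed supply is the case $s_j\equiv1$.

As usual in Fisher's model, the sellers keep their revenue. An *$\epsilon$-equilibrium* consists of positive prices and optimal bundles with $|D_j-s_j(p_j)|\le\epsilon$ for all $j$.

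We define two kinds of goods.

- Good $j$ is *elastic* if $s_j(p)/p$ is nondecreasing on $(0,\infty)$.
- Good $j$ is *half-capped* if $s_j\equiv1$, it has an infinite segment, and its finite segments have total length at most $1/2$.

For the algorithm, the input includes integers $N\ge2$ and $C\ge1$, written in binary, with the following properties.

1. The number of segments and the total money are at most $N$.
2. All $e_i$, $U_k$ and finite $c_k$ lie in $[1/N,N]$.
3. Each $s_j$ satisfies $s_j(N)\ge1$ and is $C$-Lipschitz on $[0,4N^3]$.

We also assume that $s_j(p)$ can be computed to $b$ bits in deterministic time polynomial in $b$, the input length and the length of $p$. The examples above meet these assumptions, where in the second one $a\in(1,2]$ is a fixed rational.

## 2. The algorithm

### 2.1 Overview of the algorithm

In this section every good is elastic or half-capped, and $0<\epsilon\le1$. The unknowns are the thresholds. Given $\beta$, segment $k$ of buyer $i$ bids $U_k\beta_i$, and each good is sold in an auction whose ties are smoothed by a parameter $\delta$. We find thresholds at which every buyer pays almost exactly her money. One linear program then removes the smoothing.

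We use two known results.

**Fact A** ([15, 16]). *Let $F:[0,1]^d\to[0,1]^d$ satisfy $\|F(z)-F(z')\|_1\le\|z-z'\|_1$, and suppose that $F$ can be evaluated exactly at rational points in polynomial time. Then a point with $\|F(z)-z\|_1\le\gamma$ can be found deterministically in time polynomial in $d$, $\log(1/\gamma)$ and the description length of $F$.*

**Fact B** (see [22, Chapter 10]). *For every $L$ there is an integer $H=2^{\mathrm{poly}(L)}$ with the following property. Suppose that a point violates each inequality of a rational linear system of length at most $L$ by at most $\gamma<1/H$. Then the system has a solution within distance $H\gamma$ of that point in the maximum norm.*

Fact B combines the bound on the size of the optimal value of a linear program with Hoffman's error bound.

### 2.2 The parameters

Put $V=4N^3$. To make the arithmetic exact, we replace each elastic curve on $[0,V]$ by a piecewise-linear one.

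Choose $h\le\epsilon/(4C)$ with $V/h$ integral, and put $\zeta=\epsilon/(4V(2V/h+1))$. For $\tau=1,\dots,V/h$, compute $s_j(\tau h)/(\tau h)$ within $\zeta$, add $2\tau\zeta$, and call the result $r_\tau$. Then $0<r_1\le r_2\le\cdots$. Let $\tilde s_j$ interpolate linearly between $\tilde s_j(0)=0$ and the values $\tilde s_j(\tau h)=\tau h\,r_\tau$. These values are computed only when needed.

The ratio $\tilde s_j(p)/p$ is constant on the first piece and monotone on each of the others. Hence it is positive and nondecreasing, and $\tilde s_j$ is strictly increasing. Also $|\tilde s_j-s_j|\le\epsilon/2$ on $[0,V]$.

For a half-capped good put $\tilde s_j\equiv1$. In both cases $\tilde s_j(2N)\ge1$.

Let $S=\lceil\max_j\tilde s_j(V)\rceil$, and put

$$\beta_-=\frac1{4N^3S},\qquad\beta_+=4N^2,\qquad\kappa=\frac{\beta_-}{2N}.$$

Thresholds will lie in $[\beta_-,\beta_+]$, so bids will lie in $[2\kappa,V]$.

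Take $H$ from Fact B, large enough for all systems of Section 2.5. Their coefficients involve only $e$, $U$ and $c$. Choose $\delta>0$ so that $\rho=H\delta VS$ satisfies

$$\rho\le\kappa/2,\qquad(4NS/\kappa+C)\,\rho\le\epsilon/2.\tag{2}$$

In particular, $\delta\le\beta_-$ and $1/\delta>\max(N,2S)$. All these numbers can be chosen with length polynomial in the input length and $\log(1/\epsilon)$.

### 2.3 The auction for one good

Fix a good and omit its index. Given bids $v_k\in[2\kappa,V]$ and a price $p>0$, segment $k$ pays $f_k$ and receives $q_k$, where

$$f_k=\min\{c_kp,\ (v_k-p)^+/\delta\},\qquad q_k=f_k/p.$$

Each $q_k$ is continuous, nondecreasing in $v_k$ and nonincreasing in $p$. The *auction price* is the solution in $(0,V)$ of

$$\sum_kq_k=\tilde s(p).\tag{3}$$

A solution exists, because the left side is the larger one for small $p$ and is zero at $p=V$. For an elastic good it is unique because $\tilde s$ is strictly increasing. For a half-capped good, some infinite segment has $q_k>0$ at a solution. The left side is then strictly decreasing there, so the solution is again unique.

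**Lemma 1.** *Raise one bid $v_k$ by $\Delta>0$, and let $d_l$ be the resulting change in the payment of segment $l$. Then*

$$\sum_{l\ne k}|d_l|\ \le\ d_k\ \le\ \Delta/\delta.$$

*Proof.* Let $p$ and $p'$ be the old and new auction prices, and let $q_l$ be the old quantities. Demand has not fallen at any price, so $p'\ge p$. With the new bids and the price $p+\Delta$, no segment receives more than its old quantity, so $p'\le p+\Delta$.

Thus $(v_k-p)^+/\delta$ rises by at most $\Delta/\delta$. If $c_k$ is finite, then $c_kp$ rises by at most $N\Delta\le\Delta/\delta$. This proves the upper bound.

The payments sum to the revenue, and $|d|+d=2d^+$. Therefore

$$d_k-\sum_{l\ne k}|d_l|=p'\tilde s(p')-p\,\tilde s(p)-2\sum_{l\ne k}d_l^+.\tag{4}$$

For $l\ne k$ the quantity does not rise, so $d_l\le(p'-p)q_l$.

Suppose that the good is elastic. By (3), $\sum_{l\ne k}d_l^+\le(p'-p)\tilde s(p)$. Since $\tilde s(p')\ge\tilde s(p)p'/p$,

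$$p'\tilde s(p')-p\,\tilde s(p)\ \ge\ \tilde s(p)\,\frac{p'^2-p^2}{p}\ \ge\ 2(p'-p)\tilde s(p).$$

So (4) is nonnegative.

Suppose that the good is half-capped. An infinite segment $l\ne k$ has $d_l\le0$. Hence $\sum_{l\ne k}d_l^+\le(p'-p)/2$. The revenue rises by $p'-p$, so (4) is again nonnegative. □

### 2.4 Threshold changes

Let $X=[\beta_-,\beta_+]^B$. For $\beta\in X$, run all auctions with the bids $U_k\beta_i$, and let $E_i(\beta)$ be the total payment of buyer $i$. Put $\Lambda=2N^2/\delta$ and

$$\Phi_i(\beta)=\beta_i+\frac{e_i-E_i(\beta)}{\Lambda}.$$

Let $F_i(\beta)$ be the point of $[\beta_-,\beta_+]$ nearest to $\Phi_i(\beta)$.

**Lemma 2.** *For all $\beta,\beta'\in X$ we have $\|F(\beta)-F(\beta')\|_1\le\|\beta-\beta'\|_1$.*

*Proof.* Raise one coordinate $\beta_i$ by $\Delta$. We do this by raising her bids one at a time. There are at most $N$ of them, and each rises by at most $N\Delta$.

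Consider the step in which bid $k$ rises. Then $E_i$ changes by $d_k$ plus the changes $d_l$ on her other segments. By Lemma 1, this is at least the sum of $|d_l|$ over the segments of other buyers, and at most $2d_k$.

Let $z_b$ be the total change of $E_b$. Summing over the steps gives

$$\sum_{b\ne i}|z_b|\le z_i\le\Lambda\Delta.$$

The change of $\Phi$ therefore has norm

$$\Delta-\frac{z_i}{\Lambda}+\sum_{b\ne i}\frac{|z_b|}{\Lambda}\le\Delta.$$

We can pass from $\beta$ to $\beta'$ one coordinate at a time, so $\Phi$ is nonexpansive. Truncating each coordinate to $[\beta_-,\beta_+]$ does not increase distances. □

**Lemma 3.** *Suppose that $\beta\in X$ and $\|F(\beta)-\beta\|_1\le\delta/\Lambda$. Then $|E_i(\beta)-e_i|\le\delta$ for all $i$, and all auction prices lie in $[\kappa,2N]$.*

*Proof.* A segment receives at most $S$ units and pays at most its bid per unit. Hence $E_i\le N^2S\beta_i$.

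If $\Phi_i<\beta_-$, then $\beta_i\le2\beta_-$, so $E_i\le1/(2N)<e_i$. This gives $\Phi_i>\beta_i$, a contradiction. So no coordinate is truncated from below. If $E_i>e_i$, then $\Phi_i<\beta_+$, so $F_i=\Phi_i$ and $E_i\le e_i+\delta$.

The total revenue is therefore at most $2N$. Since $\tilde s_j(2N)\ge1$, every price is at most $2N$.

If $\Phi_i>\beta_+$, then $\beta_i\ge3N^2$. An infinite segment of $i$ then bids at least $3N$ and receives at least $1/(2\delta)>S$ units, which is impossible. Thus $F(\beta)=\Phi(\beta)$, and the bound on $|E_i-e_i|$ follows.

Finally, suppose that $p_j<\kappa$. Every bid on $j$ exceeds $2p_j$, so $q_k\ge\min(c_k,1/\delta)$. Since $q_k\le S<1/\delta$, all segments of $j$ are finite and full. Hence $j$ is elastic and $\tilde s_j(p_j)\ge1/N$. But elasticity gives $\tilde s_j(p_j)\le p_jS/V<1/N$, a contradiction. □

### 2.5 Modify the auction outcome to optimal bundles

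Let $\beta$ be as in Lemma 3, with auction outcome $(p,f,q)$. Consider the following system in the variables $(\hat p,\hat\beta,\hat f)$. In each line, $i$ and $j$ are the buyer and the good of segment $k$.

- For each buyer $i$, the $\hat f_k$ of her segments sum to $e_i$.
- For each segment, $\hat f_k\ge0$. If $c_k$ is finite, then also $\hat f_k\le c_k\hat p_j$.
- If $q_k=0$, then $\hat f_k=0$ and $U_k\hat\beta_i\le\hat p_j$.
- If $0<q_k<c_k$, then $U_k\hat\beta_i=\hat p_j$.
- If $q_k=c_k$, then $\hat f_k=c_k\hat p_j$ and $U_k\hat\beta_i\ge\hat p_j$.
- For each half-capped good $j$, the $\hat f_k$ of its segments sum to $\hat p_j$.

The system is linear because it is written in money, as in [1].

**Lemma 4.** *This system has a solution within distance $\rho$ of $(p,\beta,f)$ in the maximum norm. For any such solution, the prices $\hat p$ and the quantities $x_k=\hat f_k/\hat p_j$ form an $\epsilon$-equilibrium in which the half-capped goods clear exactly.*

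*Proof.* The point $(p,\beta,f)$ violates the first line by at most $\delta$. It violates the fourth by $v_k-p_j=\delta p_jq_k\le\delta VS$. It satisfies the other lines. So Fact B gives the solution.

By (2) and Lemma 3, $\hat p_j\ge\kappa/2$ and $\hat\beta_i>0$. The bundles cost $e_i$ and satisfy (1), so they are optimal. The last line of the system clears the half-capped goods.

Moreover,

$$|x_k-q_k|=\frac{|\hat f_k-\hat p_jq_k|}{\hat p_j}\le\frac{\rho+\rho S}{\kappa/2}\le\frac{4\rho S}{\kappa}.$$

By (3) and (2), $|D_j-s_j(\hat p_j)|\le4N\rho S/\kappa+\epsilon/2+C\rho\le\epsilon$. □

### 2.6 Algorithm 1. AuctionAndRound

**Input:** $\epsilon$, and a market whose goods are elastic or half-capped.
**Output:** An $\epsilon$-equilibrium.

1. Choose the parameters as in Section 2.2.
2. Using Fact A, find $\beta\in X$ with $\|F(\beta)-\beta\|_1\le\delta/\Lambda$.
3. Run the auctions at $\beta$, obtaining $(p,f,q)$.
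4. By linear programming, find a solution of the system of Section 2.5 within distance $\rho$ of $(p,\beta,f)$.
5. Return $\hat p$ and $x_k=\hat f_k/\hat p_j$.

### 2.7 Running time and proof

**Theorem 5.** *Suppose that the buyers have non-satiated SPLC utilities, every good is elastic or half-capped, and the computational assumptions of Section 1.2 hold. Then AuctionAndRound finds an $\epsilon$-equilibrium in deterministic time polynomial in the input length and $\log(1/\epsilon)$. If every good is half-capped, it finds an exact equilibrium in polynomial time.*

*Proof.* We first show that $F$ can be evaluated exactly. To solve (3), use binary search to find the piece of $\tilde s$ that contains the solution. Subdivide this piece at the breakpoints of the $q_k$, of which there are at most $2N$. On the relevant interval, (3) multiplied by $p$ is an equation of degree at most two. Its root may be irrational, so this gives $F$ to any required precision in polynomial time, but not yet exactly.

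To obtain exact rational values we replace $F$ by a nearby map. Rescale $X$ to $[0,1]^d$, where $d=|B|$. This preserves Lemma 2. Let $\gamma\le1$ be the accuracy required in step 2 after rescaling.

Take a uniform grid of spacing $w\le\gamma/(8d)$. At each grid point, evaluate $(1-\gamma/(4d))F$ by a fixed procedure, to a rational point of the cube, with $\ell_1$ error at most $w\gamma/(8d)$. The values at adjacent grid points then differ by at most $w$.

Extend these values linearly on the standard (Freudenthal) triangulation, and call the result $\bar F$. On each simplex, every partial derivative is the difference of the values at two adjacent grid points, divided by $w$. It therefore has norm at most one, so $\bar F$ is $\ell_1$-nonexpansive.

The map $\bar F$ can be evaluated exactly from $d+1$ grid values. It differs from $F$ by at most $\gamma/4+\gamma/8+dw\le\gamma/2$. So Fact A, applied to $\bar F$ with accuracy $\gamma/2$, carries out step 2 in polynomial time.

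In step 3, the class of each $q_k$ (zero, full, or in between) is decided exactly by comparing the two sides of (3) at the rational breakpoints. For step 4 we use a rational approximation of $(p,\beta,f)$ within $\rho/4$, and we take $H$ twice as large as Fact B requires. Then a solution lies within $\rho/2$ of $(p,\beta,f)$. We search within $3\rho/4$ of the approximation, so a solution is found and it lies within $\rho$ of $(p,\beta,f)$.

Lemmas 3 and 4 now give the result. For the last statement take $\epsilon=1$. □

## 3. The algorithm for arbitrary markets with fixed supply

### 3.1 Overview of the algorithm

Now let there be $n$ goods, each of supply one, with no restriction on the lengths of the segments. Scale the total money to one.

We keep a probability vector $P$ with $P_j\ge1/(10n)$, and give good $j$ the artificial elastic supply

$$s_j(p)=(p/P_j-1)^+.$$

Theorem 5 gives an $\epsilon$-equilibrium $(p,x)$ of this market for $\epsilon=1/(10n)$. The bundles are optimal at $p$ whatever the supply is. If too much money goes to goods with large demand, we move $P$ towards a fixed, unknown vector $\pi$.

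To define $\pi$, take an equilibrium $(p^*,x^*)$, with thresholds $\beta^*$, of the market in which every good has fixed supply four. Put $\pi=4p^*$. This is a probability vector, and it is used only in the analysis.

### 3.2 Weight changes

**Lemma 6.** *If $D_j>\epsilon$, then $p_j\ge P_j\max(1,D_j)$. Moreover, $D_j\le\sqrt{10n}$ for all $j$, and $\sum_jp_j\le2$.*

*Proof.* If $D_j>\epsilon$, then $s_j(p_j)\ge D_j-\epsilon>0$, so $p_j\ge P_j(1+D_j-\epsilon)$. This gives the first claim. For such goods $P_jD_j^2\le p_jD_j\le1$, which gives the second.

Since $D(1+D)\ge2D-1/4$, we have

$$p_jD_j\ge P_j\big((2-\epsilon)D_j-1/4\big).$$

This also holds when $D_j\le\epsilon$, because the right side is then negative. Summing gives $\sum_jP_jD_j\le2/3$. The last claim follows from $p_j\le P_j(1+\epsilon+D_j)$. □

For $t>0$, let $J_t=\{j:D_j\ge t\}$, and let $\varphi_t=\sum_{j\in J_t}p_jD_j$ be the money spent on these goods.

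Suppose that $\varphi_t>48/t$. Let $w_i\in[0,1]$ be the fraction of her money that buyer $i$ spends on $J_t$. Define

$$Z_j=\sum_iw_ix_{ij},\qquad Y_j=\begin{cases}Z_j+tD_j&\text{if }j\in J_t,\\ Z_j&\text{otherwise.}\end{cases}$$

**Lemma 7.** *If $\varphi_t>48/t$, then $P\cdot Y\le2.1\,\varphi_t$ and $\pi\cdot Y\ge3\varphi_t$.*

*Proof.* Write $J=J_t$ and $\varphi=\varphi_t$. Since $0<\varphi\le1$, Lemma 6 gives $48<t\le\sqrt{10n}$. Hence $\varphi>48\epsilon$.

We have $p\cdot Z=\sum_iw_ie_i=\varphi$. By Lemma 6, every good has $P_j\le p_j$ or $Z_j\le\epsilon$. So $P\cdot Z\le\varphi+\epsilon$. On $J$ we have $tP_j\le p_j$, so $t\sum_{j\in J}P_jD_j\le\varphi$. This proves the first inequality.

For the second, let $A=\{j:p_j\ge tp_j^*\}$ and $I=\{i:\beta_i\ge t\beta_i^*\}$, where $\beta$ are the thresholds of $x$. Condition (1) gives two comparisons.

- Let $i\in I$ and $j\notin A$. If $x_k^*>0$, then $U_k\beta_i\ge tU_k\beta_i^*\ge tp_j^*>p_j$, so $x_k=c_k$. Hence $x_{ij}\ge x_{ij}^*$.
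- Let $i\notin I$ and $j\in A$. If $x_k>0$, then $tU_k\beta_i^*>U_k\beta_i\ge p_j\ge tp_j^*$, so $x_k^*=c_k$. Hence $x_{ij}\le x_{ij}^*$.

We divide the money spent on $J$ into three parts.

The money spent on $J\setminus A$ is at most $t\sum_{j\in J}p_j^*D_j$.

By the second comparison, the buyers outside $I$ spend at most $4\sum_{j\in J}p_j\le4/t$ on $J\cap A$.

The remaining part is at most the money that the buyers in $I$ spend on $J$. By the first comparison and Lemma 6, this is

$$\sum_{i\in I}w_ie_i=\sum_{i\in I}w_i\sum_jp_j^*x_{ij}^*\le p^*\cdot Z+4\sum_{j\in A}p_j^*\le p^*\cdot Z+\frac8t.$$

Adding the parts gives $\varphi\le p^*\cdot Y+12/t\le p^*\cdot Y+\varphi/4$. Hence $\pi\cdot Y\ge3\varphi$. □

### 3.3 Algorithm 2. ReweightSupply

**Input:** A market with $n$ goods of supply one and total money one.
**Output:** Prices and optimal bundles.

1. Put $Q_j=1/n$ for all $j$, and $W=15n^2$.
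2. Put $P_j=0.9Q_j+0.1/n$. Compute $(p,x)$ by AuctionAndRound as in Section 3.1.
3. If $\varphi_t\le48/t$ for every positive $t\in\{D_1,\dots,D_n\}$, return $(p,x)$.
4. Otherwise take a value $t$ that fails the test, and put $y_j=\lceil10Y_j/\varphi_t\rceil$.
5. Multiply each $Q_j$ by $1+y_j/(10W)$, normalize $Q$ to sum one, and go to step 2.

### 3.4 Running time and proof

**Theorem 8.** *For every Fisher market with non-satiated SPLC utilities and unit supplies, ReweightSupply finds prices and exactly optimal bundles in deterministic polynomial time. For every $t\ge1$, at most a $50/t$ fraction of the total money is spent on goods with $D_j\notin[1/t,t]$.*

*Proof.* At termination $\varphi_t\le48/t$ for all $t\ge1$. Indeed, if $J_t$ is not empty, then it equals $J_{t'}$, where $t'$ is the least demand that is at least $t$. By Lemma 6, the goods with $D_j<1/t$ receive at most $2/t$ of the money. This proves the guarantee.

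We now bound the number of iterations. In step 4 we have $Y_j\le(1+t)D_j\le20n$ and $1/\varphi_t\le\sqrt{10n}/48$. Hence $0\le y_j\le W$. Lemma 7 gives

$$Q\cdot y\le\frac{21}{0.9}+1<25,\qquad\pi\cdot y\ge30.$$

For $0\le z\le0.1$ we have $0.95z\le\ln(1+z)\le z$. So step 5 increases $\sum_j\pi_j\ln Q_j$ by at least

$$\frac{0.95\cdot30-25}{10W}>\frac1{3W}.$$

This quantity starts at $-\ln n$ and is never positive. There are therefore at most $45n^2\ln n$ updates.

Each $Q_j$ is proportional to a product of integers at most $11W$, one for each update. So every call of AuctionAndRound has an input of polynomial length. □

## 4. Hardness below the threshold

We reduce from Pure-Circuit. An instance has variables and gates, and each variable is an output of exactly one gate. The task is to give each variable a value in $\{0,1,\bot\}$ so that all gates are satisfied. There are two kinds of gates.

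- A NOR gate has two inputs and one output. The output must be $0$ if some input is $1$, and must be $1$ if both inputs are $0$.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-complete [21].

Throughout this section we fix a continuous nondecreasing curve $s$ for which $s(p)/p$ is *not* nondecreasing. A good of *size* $\sigma\ge1$ has supply $\sigma s$.

### 4.1 The constants

**Lemma 9.** *There are rationals $0<p_0<p_1$ and $0<\theta<s(p_0)$ with*

$$p_1s(p_1)-p_0s(p_0)<2\theta(p_1-p_0).$$

*Proof.* Take $0<a<b$ with $s(b)/b<s(a)/a$. Then $s(a)>0$, and $s(b)/s(a)=(b/a)^\eta$ for some $\eta\in[0,1)$.

Divide $[a,b]$ into intervals whose endpoints have a common ratio $r$. One of them, $[p_0,p_1]$, has $s(p_1)\le r^\eta s(p_0)$. If the division is fine enough, then $r^{1+\eta}-1<2(r-1)$. This gives the inequality with $s(p_0)$ in place of $\theta$. It is strict, so by continuity it holds for nearby rationals with $\theta<s(p_0)$. □

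By Lemma 9 we can choose rationals $F_0<F_1$ with

$$0<F_0<p_0(s(p_0)-\theta),\qquad F_1>p_1(s(p_1)-\theta),\qquad g:=\frac{\theta(p_1-p_0)}{F_1-F_0}>1.$$

Next choose a rational $\epsilon\in(0,1)$ so small that

$$\theta+\epsilon+\frac{F_0}{p_0}<(1-\epsilon)s(p_0)-\epsilon,\qquad\theta+\frac{F_1}{p_1}>(1+\epsilon)s(p_1)+\epsilon.\tag{5}$$

These constants depend only on $s$.

A *solution* consists of positive prices and optimal bundles with $|D_j-s_j(p_j)|\le\epsilon(\sigma_j+s_j(p_j))$ for every $j$, where $\sigma_j$ is the size of $j$. Every $\epsilon$-equilibrium is a solution. Call a good *low* if its price is at most $p_0$, and *high* if its price is at least $p_1$.

### 4.2 The market

Each good of size $\sigma$ has a *base buyer*, who has money $\sigma F_0$ and one infinite segment on that good.

A *link* $(u,v,w,b)$ is a buyer with money $wb$ and two segments. One is on good $u$, with length $w$ and a large rate $U$ fixed below. The other is on good $v$, with infinite length and rate $1$.

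Given an instance with $m$ gates, choose $\ell=O(\log(m+1))$, at least one, with $\epsilon g^{2\ell}\ge4\theta m$. We build the market as follows.

- For each variable $a$, create a chain of goods $a_0,a_1,\dots$, where $a_r$ has size $g^r$. The last index is $2\ell$ if $a$ is the output of a NOR gate, and $2\ell+1$ otherwise. Write $\bar a$ for the last good.
- Create one further good of size one, called the *dump*.
- For each chain good $a_r$, add the link $(a_r,a_{r+1},\theta g^r,p_1)$. For the last good, the dump takes the place of $a_{r+1}$.
- For a NOR gate with inputs $a,b$ and output $c$, add the links $(\bar a,c_0,2\theta,p_1)$ and $(\bar b,c_0,2\theta,p_1)$.
- For a PURIFY gate with input $a$ and outputs $b,c$, add the links $(\bar a,b_0,2\theta,\mu)$ and $(\bar a,c_0,2\theta,p_1)$, where $\mu=(p_0+p_1)/2$.

The finite segments that the gates put on $\bar a$ have total length at most $\epsilon$ times its size.

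Let $M$ be the total money. Put $p_{\max}=\max(p_1,M/\theta)$, and fix a positive rational

$$p_{\min}\le\min\Big(p_1,\ \frac{F_0}{2s(p_1)+1}\Big).$$

At a price of at most $p_{\min}$, the base buyer alone demands more than a solution permits. At a price of at least $p_{\max}$, the demand is at most $\theta$, which by (5) is less than a solution permits. So all prices of a solution lie between these bounds.

Put $U=2p_{\max}/p_{\min}$. On $[p_{\min},p_{\max}]^G$, every link strictly prefers its finite segment. It therefore buys $\min(w,wb/p_u)$ units of $u$, and *delivers* the remaining money $w(b-p_u)^+$ to $v$.

**Lemma 10.** *In a solution, a chain good of size $\sigma$ is low if nothing is delivered to it. It is high if at least $\sigma(F_1-F_0)$ is delivered to it.*

*Proof.* Suppose that nothing is delivered and the price exceeds $p_0$. Then the demand is at most $\sigma(\theta+\epsilon+F_0/p_0)$. By the first inequality of (5), this is too small.

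Suppose that at least $\sigma(F_1-F_0)$ is delivered and the price is below $p_1$. The outgoing chain link buys $\theta\sigma$ units, so the demand is at least $\sigma(\theta+F_1/p_1)$. By the second inequality of (5), this is too large. □

### 4.3 Hardness and proof

**Theorem 11.** *Let $s$ be a continuous nondecreasing supply curve such that $s(p)/p$ is not nondecreasing. There is a constant $\epsilon>0$ for which it is PPAD-hard to find an $\epsilon$-equilibrium of a market with supplies $\sigma_js$, where the $\sigma_j\ge1$ are rational. This holds even if an exact equilibrium is guaranteed to exist, every buyer has at most two segments, and the error allowed on good $j$ is $\epsilon(\sigma_j+s_j(p_j))$.*

*Proof.* The market of Section 4.2 can be built in polynomial time.

It has an exact equilibrium. Indeed, demand is continuous on $[p_{\min},p_{\max}]^G$. It exceeds supply where $p_j=p_{\min}$, and is below supply where $p_j=p_{\max}$. Consider the map that adds the excess demand to each price and truncates to this box. It has a fixed point by Brouwer's theorem, and every good clears there.

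Take any solution. Give variable $a$ the value $1$ if $\bar a$ is low, $0$ if $\bar a$ is high, and $\bot$ otherwise.

If $a_r$ is high, its chain link delivers nothing. If $a_r$ is low, the link delivers at least $\theta g^r(p_1-p_0)=g^{r+1}(F_1-F_0)$. By Lemma 10, each step of a chain exchanges low and high.

A gate link with last parameter $b$ delivers nothing if its input price is at least $b$. It delivers at least $\theta(p_1-p_0)>F_1-F_0$ if that price is at most $b-(p_1-p_0)/2$.

Consider a NOR gate. If some input good is low, then $c_0$ is high. If both are high, then $c_0$ is low. The chain of $c$ has an even number of steps, so the gate is satisfied.

Consider a PURIFY gate. If the price of $\bar a$ is at least $\mu$, then $b_0$ is low. If it is at most $\mu$, then $c_0$ is high. So at least one output is in $\{0,1\}$. If $\bar a$ is low, then both $b_0$ and $c_0$ are high, and if $\bar a$ is high, then both are low. These chains have an odd number of steps, so the gate is satisfied. □

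**Corollary 12.** *The following hold for non-satiated SPLC utilities.*

*(i) Let the sellers have costs $\sigma_j(q/\sigma_j)^a/a$, for a fixed rational $a>1$. If $a\le2$, an $\epsilon$-equilibrium can be found in time polynomial in the input length and $\log(1/\epsilon)$. If $a>2$, the problem is PPAD-hard for a constant $\epsilon$.*

*(ii) Let all supplies be one, and let the finite segments of each good have total length at most a fixed constant $\lambda$. If $\lambda\le1/2$, an exact equilibrium can be found in polynomial time. If $\lambda>1/2$, finding an $\epsilon$-equilibrium is PPAD-hard for a constant $\epsilon$.*

*Proof.* For (i), apply Theorems 5 and 11 to $s(p)=p^{1/(a-1)}$.

For (ii), first let $\lambda\le1/2$. A good without an infinite segment can be given price zero, with all its segments filled, and then removed. The other goods are half-capped, so Theorem 5 applies.

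Now let $\lambda>1/2$ and $s\equiv1$. Lemma 9 holds with $p_0=1$, $p_1=2$ and any rational $\theta\in(1/2,1)$. Choose $\theta$ and $\epsilon$ with $\theta+\epsilon\le\lambda$. In the market of Section 4.2, the finite segments of each good total at most $\theta+\epsilon$ times its size. It remains to rescale the unit of each good so that its supply is one. □

## 5. Conclusion and Open Problems

With arbitrary non-satiated SPLC utilities, unit elasticity of supply separates the tractable Fisher markets from the PPAD-hard ones. Under fixed supply, the corresponding boundary for quantity caps is half of each good. The elastic market also serves as a subroutine for approximating any SPLC market with fixed supply.

Theorem 8 controls most of the money, but not every good. We do not know whether exactly optimal bundles can be found with *every* positively priced good cleared within a constant factor.

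A second question concerns the running time. Our algorithms are weakly polynomial and call a general fixed point method. A combinatorial scaling algorithm in the style of [1, 3], or a strongly polynomial algorithm for half-capped markets, would be of interest.
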